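# Boosting Binary Weak Learners for the Multiclass Bandit Problem with the Optimal Number of Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to turn online binary weak learners into a $K$-class learner that is told only whether its predictions are correct. Chen et al. (2014) assume that a weak learner has advantage $2\gamma$ once its examples have total weight $W=cK/\gamma^2$. They reach error rate $\varepsilon$ with $O(K^3/(\varepsilon^2\gamma^4))$ weak learners and $\tilde O(K^6/(\varepsilon^4\gamma^4))$ examples. We determine the optimal number of mistakes, including its leading constant: for every $K\ge3$ and every $\gamma$, it is $(K-1)(\frac12-\gamma)W$ up to lower-order terms in $W$. Under the original assumption, one weak learner attains this bound on streams of any length. Our main result needs less, namely that the weak learner succeed on weights fixed before its current prediction is drawn. In this case $O(\eta^{-2}\log(K/\varepsilon))$ weak learners give $(K-1)(\frac12-\gamma+\eta)W+\varepsilon T$ mistakes in $T$ rounds, plus a term independent of $W$ and $T$, for any $0<\eta\le\gamma$. At $\eta=\gamma$, the number of weak learners is also optimal up to a constant factor.

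## 1. Introduction

Many learning systems find out only whether the action they took was a good one. A service that displays one item, for example, sees whether the item was accepted, but does not see which item should have been displayed. Online multiclass prediction in the bandit setting (Kakade et al., 2008) models this situation. In each round the learner receives an instance, predicts one of $K$ labels, and is told whether it was right.

Online binary classifiers are much easier to build than bandit learners, so one would like a general way to pass from the former to the latter. Chen et al. (2014) gave one, based on the online boosting algorithm of Chen et al. (2012). Their weak learner works on one-versus-rest examples and must have advantage $2\gamma$ whenever the total example weight reaches a threshold $W=cK/\gamma^2$. We call $W$ the *warm-up*. Their main theorem gives $O(K\delta T/\gamma)$ mistakes with $O(K/(\delta^2\gamma^2))$ weak learners, once $T$ is of order $(K^2/\delta^4)\log(K/\delta)$.

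Later work on online boosting mostly measures a weak learner by an additive excess loss $S$. For two classes, Beygelzimer et al. (2015) obtained $\varepsilon T+\tilde O(S/\gamma+1/\gamma^2)$ mistakes with an optimal $O(\gamma^{-2}\log(1/\varepsilon))$ weak learners. Jung et al. (2017) extended this to many classes. Zhang et al. (2019) treated bandit feedback, using $N$ multiclass weak learners that are assumed to cope with randomly estimated costs. Their bound is $(K-1)e^{-\gamma^2N/2}T+\tilde O(K^{7/4}N^{1/4}\sqrt T)$.

Bounds that do not grow with $T$ are known for separable data. Beygelzimer et al. (2019) combine one-versus-rest Perceptrons and explore only when all of them reject the instance. Although they do not state it, their argument gives $(K-1)W$ expected mistakes under the assumption of Chen et al. (2014). Filmus et al. (2024) show that bandit feedback costs a factor $O(K)$ for every concept class, by a reduction with exponentially many copies of a learner. Both arguments decide what to teach a learner after seeing its prediction. When this is allowed, a single learner is also known to suffice in other boosting problems (Hazan, Section 12.2.1; Noarov & Roth, 2026). As Hazan points out, it can fail for a learner that samples its predictions.

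In this paper we show that the optimal number of mistakes is, to leading order,
$$(K-1)\left(\tfrac12-\gamma\right)W.$$
The factor $(\frac12-\gamma)W$ is the error that the weak learner is permitted during its warm-up. Each unit of it costs the booster $K-1$ mistakes. We attain this value under the original assumption with one weak learner. We then attain it, up to any prescribed accuracy and error rate $\varepsilon$, for randomized learners whose weights may not depend on their own current predictions. Lower bounds show that the leading constant is best possible, and that learners of the second kind need $\Omega(\gamma^{-2}\log(K/\varepsilon))$ copies.

Several ingredients are borrowed. Our sampling rule is a form of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Our scale update combines the second-order update of Cesa-Bianchi et al. (2007) with the capped exponential of Domingo & Watanabe (2000). Making a vote insensitive to each voter is familiar from differential privacy (e.g., Kaplan et al., 2023). Our contributions are the accounting that yields the exact constant, and a leave-one-out sampling step that makes each learner's training example exactly independent of its own current vote, although the feedback depends on all the votes.

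## 2. Boosting under full and bandit feedback

Let $K\ge2$ and $0<\gamma<\frac12$. A learning problem is a family of *admissible* sequences of examples $(x_t,y_t)\in\mathcal X\times[K]$. We require only that repeating the last example preserves admissibility. This holds, for instance, for the sequences labeled by members of a fixed class. An example is decomposed into $K$ binary examples $((x_t,k),y_{tk})$, where $y_{tk}=1$ if $k=y_t$ and $y_{tk}=-1$ otherwise.

In round $t$, a weak learner receives $x_t$ and outputs $h_t\in[-1,1]^K$. It then receives weights $w_{tk}\in[0,1]$, together with the labels $y_{tk}$ of the pairs of nonzero weight. Its total weight and its gain are
$$|w|=\sum_{t,k}w_{tk},\qquad A=\sum_{t,k}w_{tk}y_{tk}h_{tk},$$
and its advantage is $A/|w|$.

A booster runs $N$ copies of a weak learner, with independent internal randomness. It collects their outputs and predicts $\hat y_t$. With full information it then sees $y_t$. With bandit feedback it sees only $y_{t\hat y_t}$. The adversary produces an admissible sequence and may choose $(x_t,y_t)$ using all outputs and predictions of earlier rounds. We write $M$ for the number of mistakes in $T$ rounds.

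With full information, it is easy to keep the weights of a copy independent of its current output: order the copies and compute each weight from the preceding ones. With bandit feedback, the available binary label is selected by $\hat y_t$, which depends on every copy. Importance weighting corrects the mean of a weight, but the distribution of the weight still depends on the copy's output. This is the main difficulty that we must overcome.

We write $v_+=\max\{v,0\}$ and use two standard martingale bounds. Let $Z_1,\dots,Z_T\in[0,1]$ be adapted, with conditional means $\bar Z_t$. For $\lambda\in(0,1]$ and $\ell>0$, each of
$$\sum_tZ_t\le(1+\lambda)\sum_t\bar Z_t+\frac\ell\lambda,\qquad \sum_t\bar Z_t\le(1+\lambda)\Big(\sum_tZ_t+\frac\ell\lambda\Big)\tag{1}$$
holds with probability at least $1-e^{-\ell}$. To see this, apply Markov's inequality to the supermartingales $\exp\sum_t(\pm\lambda Z_t-(e^{\pm\lambda}-1)\bar Z_t)$, and use $e^\lambda-1\le\lambda+\lambda^2$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

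## 3. Assumptions on the weak learners

Fix $W>0$. Both of our assumptions concern the implication
$$|w|\ge W\quad\Longrightarrow\quad A\ge2\gamma|w|.\tag{2}$$

**Assumption 1.** *The weak learner satisfies (2) on every admissible sequence, for all weights.*

With $W=cK/\gamma^2$, this is the assumption of Chen et al. (2014), after their weights are divided by their upper bound $B$.

Assumption 1 allows us to put weight only on pairs that the learner has just misclassified. It therefore excludes even a learner that gives each correct answer independently with probability $0.99$. To include such learners, call an environment *committed* if it produces an admissible sequence and fixes $x_t$, $y_t$ and $(w_{tk})_k$ before it sees $h_t$. It may use its own randomness and $h_1,\dots,h_{t-1}$. The learner still sees only $x_t$ before answering.

**Assumption 2.** *For every horizon and every committed environment, the weak learner satisfies (2) with probability at least $1-\rho$.*

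The assumptions also constrain a learner that has not finished its warm-up. Define
$$\Delta=(\tfrac12-\gamma)W,\qquad \psi(n)=\min\{2\gamma n,\ n-2\Delta\}.$$
The function $\psi$ is increasing and 1-Lipschitz. It equals $n-2\Delta$ for $n\le W$ and $2\gamma n$ for $n\ge W$.

**Lemma 1.** *Under Assumption 1, we always have $A\ge\psi(|w|)$. Under Assumption 2, this holds with probability at least $1-\rho$ in each committed environment.*

*Proof.* Extend the run by $\lceil W\rceil$ repetitions of the last example, carrying total weight $(W-|w|)_+$. These weights can be fixed at the end of round $T$, so a committed environment remains committed. The extension adds at most $(W-|w|)_+$ to the gain. Hence (2) for the extended run gives
$$A+(W-|w|)_+\ge2\gamma\max\{|w|,W\},$$
which is the claim. □

Two remarks are in order. First, Assumption 1 implies Assumption 2 with $\rho=0$, so all our upper bounds apply in the original setting. Second, the warm-up is a finer measure than the excess loss. An excess-loss guarantee $A\ge4\gamma|w|-2S$ implies (2) with $W=S/\gamma$. In the other direction, a learner with warm-up $W$ can have excess loss $\Omega(\Delta)$, as does the learner in Theorem 3. A bound of order $S/\gamma$ can thus lose a factor $1/\gamma$, even with full information.

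## 4. The bandit boosting algorithm

The booster averages the outputs of the copies into a score vector $f_t$. It maintains a scale $\mu_t\ge1$ and regards $\theta_t=1/\mu_t$ as the margin that a binary example ought to have. Examples of smaller margin receive substantial weight, and the scale is learned from those examples.

Fix $\eta\in(0,\gamma]$ and $\varepsilon\in(0,1)$, and set
$$\Lambda=\ln\frac{2K}{\varepsilon},\qquad\beta=\frac{2\Lambda}\eta,\qquad N=\Big\lceil\frac{96\Lambda}{\eta^2}\Big\rceil,\qquad\kappa=\frac{2\beta}N\le\frac\eta{24}.$$
We use the smoothed hinge $\phi(v)=\beta^{-1}\ln(1+e^{\beta v})$, whose derivative lies in $(0,1)$. A score vector $f$ defines a distribution on labels by
$$p_t(k;f)=\frac{1/\phi(\theta_t-f_k)}{\sum_{j}1/\phi(\theta_t-f_j)}.\tag{3}$$

---

**Algorithm 1** Leave-one-out bandit boosting

Start $N$ copies of the weak learner and set $z_0=0$. For $t=1,2,\dots$:

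1. Set $\mu_t=1+\frac2\gamma\min\{1,e^{z_{t-1}}\}$ and $\theta_t=1/\mu_t$.
2. Give $x_t$ to each copy $i$ and obtain $h_t^{(i)}$. Set $f_t=\frac1N\sum_ih_t^{(i)}$ and $f_t^{(-i)}=f_t-\frac1Nh_t^{(i)}$.
3. Predict $\hat y_t\sim p_t(\cdot\,;f_t)$ and observe $s_t=y_{t\hat y_t}$.
4. Set $m_t=s_tf_{t\hat y_t}$ and $\bar w_t=\phi'(\theta_t-m_t)$.
5. Draw $U_t$ uniformly from $[0,1]$. For each $i$ such that
$$U_t\le e^{-\kappa}\,\frac{p_t(\hat y_t;f_t^{(-i)})}{p_t(\hat y_t;f_t)},\tag{4}$$
give copy $i$ the example $((x_t,\hat y_t),s_t)$ with weight $w_t^{(i)}=e^{-\kappa}\phi'(\theta_t-s_tf^{(-i)}_{t\hat y_t})$. The other copies receive nothing, and $w_t^{(i)}=0$ for them.
6. Set $g_t=\bar w_t(m_t-\eta/2)$ and $z_t=z_{t-1}+\gamma g_t/8-(\gamma g_t/8)^2$.

---

The algorithm does not need to know $W$ or $T$. The copies run in parallel, and the booster adds $O(NK)$ operations per round.

Under Assumption 1 we also consider a *one-copy version*. It takes
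$$N=1,\quad\eta=0,\quad z_0=-\gamma^2\Delta/8,\quad\phi(v)=v_+,\quad\phi'(v)=\mathbf 1[v>0].$$
In step 5 it simply passes the example with weight $\bar w_t$. If $\phi(\theta_t-f_{tk})=0$ for some $k$, it replaces (3) by the point mass on one such $k$.

Lemma 2, Claim 1 and Lemma 3 concern both versions. Note that $\mu_t\le1+2/\gamma\le5/(2\gamma)$. We first relate mistakes to the surrogate loss
$$L_t=\mu_t\,\phi(\theta_t-m_t).$$

**Lemma 2.** *We have $\mathbb E[M]\le\frac{K-1}2\mathbb E[\sum_tL_t]$. Moreover, for $\lambda\in(0,1]$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$M\le(1+\lambda)^2\,\frac{K-1}2\sum_tL_t+\frac{13(K-1)\ell}{\gamma\lambda}.$$

*Proof.* Condition on everything before $\hat y_t$ is drawn. Drop the index $t$, and write $p_k=p_t(k;f_t)$. In both versions, the product $p_k\phi(\theta-f_k)$ is the same for all $k$. Its value at the true label $y$ is therefore the average of its other $K-1$ values. Since $\phi(v)\ge v_+$,
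$$\begin{aligned}
\mathbb E[\phi(\theta-m)]&=p_y\phi(\theta-f_y)+\sum_{k\ne y}p_k\phi(\theta+f_k)\\
&\ge\frac1{K-1}\sum_{k\ne y}p_k\big(\phi(\theta-f_k)+\phi(\theta+f_k)\big)\\
&\ge\frac{2\theta(1-p_y)}{K-1}.
\end{aligned}$$
So the conditional probability of a mistake is at most $\frac{K-1}2$ times the conditional mean of $L_t$. This proves the first statement.

For the second, $\phi(v)\le v_++1$ gives $0\le L_t\le1+2\mu_t\le6/\gamma$. Apply the first bound of (1) to the mistake indicators and the second to $\gamma L_t/6$. The resulting additive term is $3(1+\lambda)^2(K-1)\ell/(\gamma\lambda)+\ell/\lambda$, which is at most the stated one. □

Next we bound the surrogate loss by an expression that is linear in the scale.

**Claim 1.** *In Algorithm 1, $L_t\le\bar w_t-\mu_tg_t+\varepsilon/(2K)$. In the one-copy version, $L_t=\bar w_t-\mu_tg_t$.*

*Proof.* The second statement is immediate. For the first, let $u=\phi'(v)$. Direct substitution gives $\phi(v)=uv+H(u)/\beta$, where $H$ is the binary entropy in nats. Also
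$$H(u)\le u\ln(e/u)\le u\Lambda+e^{-\Lambda},$$
because $u\ln(e/u)-u\Lambda$ is maximized at $u=e^{-\Lambda}$. Taking $v=\theta_t-m_t$ and using $\Lambda/\beta=\eta/2$, we get
$$L_t\le\bar w_t-\mu_tg_t+(\mu_t/\beta)e^{-\Lambda}.$$
Finally, $\mu_t/\beta\le5/(4\Lambda)\le1$, since $\Lambda\ge\ln4$. □

Let $n=\sum_t\bar w_t$ and $G=\sum_tg_t$. If the warm-up is never completed, the fixed scale $1$ gives the constant that we want. Otherwise a scale of order $1/\gamma$ is needed. The next lemma shows that the update in step 6 serves both cases.

**Lemma 3.** *Suppose that $G\ge\psi(n)-\eta n-r$ for some $r\ge0$. Then*
$$n-\sum_t\mu_tg_t\le\max\Big\{2\Delta+\eta W+\frac{16e^{z_0}}{\gamma^2},\ \frac{16|z_0|}{\gamma^2}\Big\}+\frac{5r}{2\gamma}.$$

*Proof.* Let $\Psi(z)=e^z$ for $z\le0$ and $\Psi(z)=1+z$ for $z\ge0$. Then $\Psi'(z)=\min\{1,e^z\}$, and $\ln\Psi'$ is 1-Lipschitz. Integration gives
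$$\Psi(z+a)-\Psi(z)\le\Psi'(z)(e^a-1)$$
for either sign of $a$. We have $|g_t|\le2\bar w_t\le2$, and $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. Therefore
$$\Psi(z_t)-\Psi(z_{t-1})\le\Psi'(z_{t-1})\frac{\gamma g_t}8=\frac{\gamma^2}{16}(\mu_t-1)g_t.$$
Sum over $t$. Since $\Psi(z)\ge\max\{0,1+z\}$ and $\Psi(z_0)=e^{z_0}\le1$,
$$\sum_t\mu_tg_t\ge G+\frac{16}{\gamma^2}\max\{-e^{z_0},z_T\}.\tag{5}$$

If $n\le W$, the hypothesis gives $n-G\le2\Delta+\eta W+r$. The first term of the maximum in (5) then proves the lemma.

If $n>W$, the hypothesis and $\eta\le\gamma$ give $G\ge\gamma n-r$. As $\sum_tg_t^2\le4n$,
$$\frac{16z_T}{\gamma^2}\ge\frac{16z_0}{\gamma^2}+\frac{2G}\gamma-n\ge\frac{16z_0}{\gamma^2}+n-\frac{2r}\gamma.$$
Together with (5) and $G\ge-r$, this gives $n-\sum_t\mu_tg_t\le16|z_0|/\gamma^2+(1+2/\gamma)r$. □

It remains to establish the hypothesis of Lemma 3. For the one-copy version, it is exactly Lemma 1, with $r=0$. For Algorithm 1, we show that every copy receives nearly the weights $\bar w_t$, and yet faces a committed environment.

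**Claim 2.** *The right side of (4) lies in $[e^{-2\kappa},1]$. When (4) holds, $e^{-2\kappa}\bar w_t\le w_t^{(i)}\le\bar w_t$.*

*Proof.* We have $\phi''/\phi'=\beta(1-\phi')\in[0,\beta]$. We also have $\phi'/\phi\in[0,\beta]$, because $a/(1+a)\le\ln(1+a)$ for $a>0$. So $\ln\phi$ and $\ln\phi'$ are $\beta$-Lipschitz.

Replacing $f_t$ by $f_t^{(-i)}$ moves each coordinate by at most $1/N$. It thus changes each value of $\phi$ or $\phi'$ by a factor in $[e^{-\kappa/2},e^{\kappa/2}]$, and each probability in (3) by a factor in $[e^{-\kappa},e^\kappa]$. Both statements follow. □

**Lemma 4.** *For each $i$, the interaction of copy $i$ with Algorithm 1 has the same distribution as its interaction with some committed environment.*

*Proof.* Let $J_t=\hat y_t$ if (4) holds for copy $i$, and let $J_t=\bot$ otherwise. Condition on the past, on $(x_t,y_t)$, and on the current outputs of all copies. By Claim 2, the right side of (4) is at most one. Hence, for $k\in[K]$,
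$$\Pr[J_t=k]=p_t(k;f_t)\cdot e^{-\kappa}\frac{p_t(k;f_t^{(-i)})}{p_t(k;f_t)}=e^{-\kappa}p_t(k;f_t^{(-i)}).\tag{6}$$
If $J_t=k$, the copy receives weight $e^{-\kappa}\phi'(\theta_t-y_{tk}f_{tk}^{(-i)})$ on the pair $(x_t,k)$ and zero elsewhere. Neither this weight nor (6) involves $h_t^{(i)}$.

Now let an environment simulate the adversary, the booster and all the other copies. In round $t$ it generates $(x_t,y_t)$ and the other outputs, and draws $J_t$ from (6). This fixes the weights of copy $i$. Only then does it obtain $h_t^{(i)}$. It draws $(\hat y_t,U_t)$ from the conditional distribution that they have in Algorithm 1, given $J_t$ and all outputs, and completes the round.

This environment is committed. Since (6) holds for every value of $h_t^{(i)}$, induction on $t$ shows that the whole run has its original distribution. □

**Lemma 5.** *Under Assumption 2, for any $\ell>0$, Algorithm 1 satisfies $G\ge\psi(n)-\eta n-2\ell$ with probability at least $1-N\rho-e^{-\ell}$.*

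*Proof.* By Claim 2, for all $i$ and $t$,
$$0\le\bar w_t-w_t^{(i)}\le2\kappa\bar w_t+\bar w_t\mathbf 1[U_t>e^{-2\kappa}].$$
Given everything before $U_t$, the last term has mean at most $2\kappa\bar w_t$. It does not depend on $i$. So by (1) with $\lambda=1$, with probability at least $1-e^{-\ell}$,
$$\sum_t(\bar w_t-w_t^{(i)})\le D:=6\kappa n+\ell\qquad\text{for all }i.$$
By Lemmas 1 and 4 and a union bound, with probability at least $1-N\rho$,
$$\sum_tw_t^{(i)}s_th^{(i)}_{t\hat y_t}\ge\psi\Big(\sum_tw_t^{(i)}\Big)\qquad\text{for all }i.$$
When both events occur, every $i$ satisfies
$$\sum_t\bar w_ts_th^{(i)}_{t\hat y_t}\ge\psi(n-D)-D\ge\psi(n)-2D.$$
Averaging over $i$ gives $\sum_t\bar w_tm_t\ge\psi(n)-12\kappa n-2\ell$. Subtract $\eta n/2$ and use $12\kappa\le\eta/2$. □

We can now put the pieces together. In the one-copy version, $16|z_0|/\gamma^2=2\Delta$. Lemma 1, Claim 1 and Lemma 3 show that on every run
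$$\sum_tL_t\le2\Delta+16\gamma^{-2}e^{-\gamma^2\Delta/8}.$$
Lemma 2 then gives the following.

**Theorem 1.** *Under Assumption 1, the one-copy version satisfies, for every $T$,*
$$\mathbb E[M]\le M^*:=(K-1)\Big(\big(\tfrac12-\gamma\big)W+\frac8{\gamma^2}e^{-\gamma^2\Delta/8}\Big).$$
*For any $\lambda\in(0,1]$ and $\delta\in(0,1)$, it also satisfies $M\le(1+\lambda)^2M^*+13(K-1)\ln(2/\delta)/(\gamma\lambda)$ with probability at least $1-\delta$.*

For Algorithm 1, take $\ell=\ln(3/\delta)>1$. On the event of Lemma 5, Claim 1 and Lemma 3 with $r=2\ell$ and $z_0=0$ give
$$\sum_tL_t\le(1-2\gamma+\eta)W+\frac{16}{\gamma^2}+\frac{5\ell}\gamma+\frac{\varepsilon T}{2K}.$$
Apply Lemma 2 with $\lambda=\eta/3$, so that $(1+\lambda)^2\le1+\eta\le2$. Since $1-2\gamma+\eta\le1$, the coefficient of $(K-1)W$ is at most $\frac12-\gamma+\eta$. The term involving $T$ is at most $\varepsilon T$. The remaining terms total at most
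$$(K-1)\Big(\frac{16}{\gamma^2}+\frac{5\ell}\gamma+\frac{39\ell}{\gamma\eta}\Big)\le\frac{60(K-1)\ell}{\gamma\eta}.$$
The failure probabilities add up to $N\rho+3e^{-\ell}$. This proves our main result.

**Theorem 2.** *Let $\eta\in(0,\gamma]$ and $\varepsilon,\delta\in(0,1)$. Under Assumption 2, Algorithm 1 uses $N=\lceil96\eta^{-2}\ln(2K/\varepsilon)\rceil$ weak learners and, for every $T$, satisfies*
$$M\le(K-1)\Big(\big(\tfrac12-\gamma+\eta\big)W+\frac{60\ln(3/\delta)}{\gamma\eta}\Big)+\varepsilon T$$
*with probability at least $1-\delta-N\rho$.*

Table 1 compares the two theorems with that of Chen et al. (2014).

*Table 1. Resources sufficient for error rate $\varepsilon$ at constant confidence, with $W=cK/\gamma^2$.*

| Result | Assumption | Weak learners | Examples |
|---|---|---|---|
| Chen et al. (2014) | 1 | $O(K^3/(\varepsilon^2\gamma^4))$ | $\tilde O(K^6/(\varepsilon^4\gamma^4))$ |
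| Theorem 1 | 1 | $1$ | $O(K^2/(\varepsilon\gamma^2))$ |
| Theorem 2, $\eta=\gamma$ | 2 (weaker) | $O(\gamma^{-2}\log(K/\varepsilon))$ | $O(K^2/(\varepsilon\gamma^2))$ |

For learners specified by an excess loss $S$, Theorem 2 and the second remark of Section 3 give $\varepsilon T+O(KS/\gamma+K\ln(3/\delta)/\gamma^2)$ mistakes. This bound has no $\sqrt T$ term, unlike that of Zhang et al. (2019), although their multiclass assumption differs from ours.

## 5. Lower bounds

We now show that the leading constant and the number of copies cannot be improved. As in Beygelzimer et al. (2015), the booster treats the weak learner as a black box. It may know $K$, $\gamma$ and $W$, but it must work for every problem and every weak learner that satisfy the assumption.

Both proofs use distinct instances $x_1,x_2,\dots$ and a target whose labels are independent and uniform on $[K]$. The admissible sequences are those labeled by the target, and the weak learner depends on the target. A lower bound on average over targets holds for at least one of them.

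**Theorem 3.** *Let $K\ge3$ and $T\ge KW$. For every booster with $N$ copies, there are a problem and a weak learner satisfying Assumption 1 for which*
$$\mathbb E[M]\ge(K-1)\Big(\big(\tfrac12-\gamma\big)W-\log_2N-4\Big).$$
*This holds even if the booster may query and train its copies on arbitrary instances, with arbitrary labels.*

*Proof.* Let $d=\lfloor\Delta\rfloor$. We may assume $d\ge1$. The weak learner lists the first $d$ distinct pairs that it receives with label $+1$ and positive weight. It outputs $+1$ on listed pairs and $-1$ on all others. If the list becomes full and all its entries are correct, the learner *unlocks* and outputs the true labels from then on.

On an admissible sequence, each error of positive weight adds a correct entry to the list. The errors thus have total weight at most $d$, so $A\ge|w|-2d$. This is at least $2\gamma|w|$ when $|w|\ge W$, and Assumption 1 holds.

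Compare the real run with an imaginary one, using the same randomness, in which no copy ever unlocks. Continue both beyond round $T$, with arbitrary predictions if necessary. In the imaginary run the copies reveal nothing about the target, so each prediction is correct independently with probability $1/K$. Let $Q_r$ be the number of mistakes between its $(r-1)$-th and $r$-th correct predictions. The $Q_r$ are independent, with mean $K-1$ and variance $K(K-1)$.

Fix $r\le d$ and condition on the imaginary run up to its $r$-th correct prediction. Apart from the $r$ confirmed labels, the target's labels are independent, and each takes any given value with probability at most $1/(K-1)\le\frac12$. A full and correct list involves at least $d-r$ unconfirmed instances. So the conditional probability that some copy holds such a list is at most $N2^{r-d}$. If none does, the two runs agree up to this point.

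Let $Y$ be the sum of $Q_r$ over those $r\le d$ for which the runs agree up to the $r$-th correct prediction. Since the conditioning determines $Q_r$,
$$\mathbb E[Y]\ge(K-1)\sum_{r=1}^d\big(1-\min\{1,N2^{r-d}\}\big)\ge(K-1)(d-\log_2N-2).$$
Here we used $\sum_{j\ge0}\min\{1,N2^{-j}\}=\log_2N+a+2^{1-a}\le\log_2N+2$, where $a=\lceil\log_2N\rceil-\log_2N\in[0,1)$.

The mistakes counted by $Y$ occur within the first $R=d+\sum_{r\le d}Q_r$ rounds, so $M\ge Y-(R-T)_+$. We have $\mathbb E[R]=Kd$ and $T\ge2Kd$. The inequality $(v-b)_+\le v^2/(4b)$, with $v=R-Kd$ and $b=Kd$, gives
$$\mathbb E[(R-T)_+]\le\frac{\operatorname{Var}(R)}{4Kd}=\frac{K-1}4.$$
The theorem follows from $d>\Delta-1$. □

In particular, when $\gamma^2\Delta\ge8\ln(8/\gamma^2)$, Theorem 1 is within $5(K-1)$ mistakes of the best possible one-copy booster. Using $N$ copies can save at most $(K-1)\log_2N$ more.

The next bound adapts the noisy weak learners of Beygelzimer et al. (2015) to one-versus-rest examples.

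**Theorem 4.** *Let $\gamma,\varepsilon\le\frac18$ and $\rho\ge e^{-2\gamma^2W}$. Suppose that a booster follows the protocol of Section 2 with*
$$N<\frac1{256\gamma^2}\ln\frac{K-1}\varepsilon$$
*copies. Then for every $T$ there are a problem and a weak learner satisfying Assumption 2 for which $\mathbb E[M]>\varepsilon T$.*

*Proof.* The learner outputs $h_{tk}=y_{tk}\zeta_{tk}$, where the $\zeta_{tk}$ are independent signs of mean $4\gamma$. For $w\in[0,1]$, Hoeffding's lemma gives $\mathbb E[e^{-2\gamma w(\zeta_{tk}-4\gamma)}]\le e^{2\gamma^2w}$. In a committed environment, $\exp(6\gamma^2|w|-2\gamma A)$ is therefore a supermartingale. It exceeds $e^{2\gamma^2W}$ when (2) fails, so Assumption 2 follows from Markov's inequality.

Fix a round. Its label and signs are independent of the past. Let $P_y$ be the distribution of the booster's view when the label is $y$. Changing $y$ to $k\ne y$ reverses the means of $2N$ independent signs, so
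$$\mathrm{KL}(P_y\|P_k)=2N\cdot4\gamma\ln\frac{1+4\gamma}{1-4\gamma}\le128\gamma^2N.$$
Let $q$ be the probability of a mistake in this round. Averaged over ordered pairs $y\ne k$, the event $\hat y_t=y$ has probability $1-q$ under $P_y$ and $q/(K-1)$ under $P_k$. By data processing and convexity of the divergence,
$$128\gamma^2N\ge(1-q)\ln\frac{K-1}q-\ln2.$$
If $q\le\varepsilon\le\frac18$, the right side is at least $(\frac78-\frac13)\ln\frac{K-1}\varepsilon$. This contradicts the bound on $N$. Hence $q>\varepsilon$ in every round. □

## 6. Conclusion

For $K\ge3$, boosting binary weak learners with bandit feedback costs $(K-1)(\frac12-\gamma)W$ mistakes to leading order. Under the assumption of Chen et al. (2014), one copy achieves this on streams of any length. Under the weaker assumption of committed weights, $\Theta(\gamma^{-2}\log(K/\varepsilon))$ copies are necessary and sufficient for error rate $\varepsilon$, and they already achieve the optimal coefficient of $W$ up to a factor $1+O(\gamma)$. Reducing this factor to $1+O(\eta)$ multiplies our number of copies by $\gamma^2/\eta^2$. We do not know whether such an increase is necessary.
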